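# Counting statistics of free fermions from the empty levels of a conditioned gas

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $N$ noninteracting fermions in the ground state of a harmonic trap or a ring, and cut the system into two half-lines or two arcs. Conditioned to lie on one side of the cut, the gas is again a free Fermi gas, of the sextic or elliptic type listed by Smith, Le Doussal, Majumdar and Schehr. Their mapping to random matrices uses only the $N$ occupied levels of these models. We ask what the empty levels mean, and show that they determine the full counting statistics of the original gas.

For every $N$, the odds of each Bernoulli variable in the particle number equal a normalized product of particle–hole energies on one side, divided by the corresponding product on the other. This gives the entanglement Hamiltonian exactly. At the edge of the gas, an analogous identity expresses the Tracy–Widom laws $F_2$ and $F_1$ through two quartic oscillators.

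For a fixed macroscopic cut in the bulk, we obtain the large $N$ entanglement Hamiltonian up to an error bounded in Hilbert–Schmidt norm. On the ring this proves a formula of Eisler and Peschel for the hopping chain. It also gives one explicit formula for the $n$-th Bernoulli probability and its complement, with vanishing relative error whenever $n$ and $N-n$ both diverge.

## 1 Introduction

### 1.1 Overview

Let $N$ noninteracting fermions fill orthonormal orbitals $u_0,\dots,u_{N-1}$. The full counting statistics (FCS) of the number $\mathcal N$ of fermions in a domain $J$ is
$$
\langle z^{\mathcal N}\rangle=\prod_{n=0}^{N-1}(1-p_n+p_nz),\tag{1}
$$
where the $p_n$ are the eigenvalues of the overlap matrix $A_{jk}=\int_J\bar u_ju_k$ [2,3]. The same matrix gives the single-particle entanglement Hamiltonian and its spectrum [4,5],
$$
\mathcal H=\log(A^{-1}-1),\qquad \epsilon_n=\log\frac{1-p_n}{p_n}.\tag{2}
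$$
Cumulants of fixed order are sensitive only to the few $p_n$ that stay away from $0$ and $1$. Large deviations and the matrix elements of $\mathcal H$ depend on the others, which are exponentially close to these values.

In the classical geometries, $A$ commutes with a second order differential operator $L$ [6–9]. This identifies the eigenvectors, and each $p_n$ can then be computed from its eigenfunction. The function that turns $L$ into $\mathcal H$ has, as far as we know, been described only asymptotically.

Slepian derived asymptotic formulae for the ring by formal matching, in several separate regimes [7]. Eisler and Peschel used them to find the entanglement Hamiltonian of a long segment of a hopping chain [10]. For inhomogeneous systems, $\mathcal H$ has been approximated by a multiple of $L$ [11]. Rigorous results for the sine kernel cover fixed $n$ [12], the transition window [13], and the exponential decay rate beyond it [14]. Non-asymptotic bounds for the ring are given in [15].

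Our starting point is the paper of Smith, Le Doussal, Majumdar and Schehr [1]. It studies the FCS of fermion models that map to the standard random matrix ensembles. Separately, it lists further models whose ground states map to other matrix models. Their potentials depend on $N$, and at $\beta=2$ they are quasi-exactly solvable [16]: the $N$ occupied levels are algebraic, while the empty ones have no evident role.

We ask whether the empty levels of the second family say anything about the FCS of the first. We find that they supply the missing function of $L$, exactly and at every $N$.

Three ideas are borrowed from other settings. The removal of algebraic levels by a differential operator appears, for the sextic oscillator, in [17]. The Laplace transform between radial and double-well quartic oscillators belongs to the equivalences of [18]. Connes and Moscovici studied the prolate operator outside its usual interval [19], and its negative spectrum is a bulk analogue of our empty levels.

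### 1.2 Models and mappings

We treat the two models of Table 1, which map to the GUE and the CUE. The Fermi sea $\mathcal F$ is the span of the occupied orbitals. On the ring they are antiperiodic for even $N$. We count the fermions in $J_+$.

| | Harmonic trap, $a\in\mathbb R$ | Ring, $0<\alpha<\pi$ |
|---|---|---|
| Basis of $\mathcal F$ | $x^je^{-x^2/2}$, $0\le j<N$ | $e^{ikx}$, $k=-\ell,\dots,\ell$, $\ell=\frac{N-1}2$ |
| $J_+$ and $J_-$ | $(a,\infty)$ and $(-\infty,a)$ | $(-\alpha,\alpha)$ and $(\alpha,2\pi-\alpha)$ |
| Cut point $x_0$ | $a$ | $\alpha$ |
| $P(x)$ | $x-a$ | $\cos x-\cos\alpha$ |
| $U(x)$ | $x^2-2N$ | $-(N^2-1)/4$ |
| $\sigma=\lvert P'(x_0)\rvert$ | $1$ | $\sin\alpha$ |
| $P_\pm(t)$ | $\pm r$, with $r=e^{2t}$ | $\sigma^2/(\cos\alpha\pm\cosh 2t)$ |
| $R(P)$ | $(N+2aP+2P^2)^2$ | $N^2+P^2/\sigma^2$ |
| $\gamma_\pm(t)$ | $r^{N/2-1}e^{r^2/2\pm ar}$ | $e^{Nt}$ |

*Table 1. The two models. The last three rows enter Eqs. (5) and (6).*

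In both cases $\pm P>0$ on $J_\pm$, and the commuting operator is
$$
L=-\partial_xP\partial_x+PU.\tag{3}
$$
It preserves $\mathcal F$, where it acts as a tridiagonal matrix with eigenvalues $E_0<\dots<E_{N-1}$. We label $p_n$ by the corresponding eigenvector.

Let $H_\pm$ be the operator $\pm L$ on $L^2(J_\pm)$, with eigenfunctions bounded at the zeros of $P$ (the Friedrichs condition). Its levels are $E_0^\pm<E_1^\pm<\cdots$. We show in Section 2.1 that the lowest $N$ eigenfunctions span the restriction of $\mathcal F$. Thus **the gas conditioned to lie in $J_\pm$ is the Fermi sea of $H_\pm$**. We call $E_k^\pm$, $k\ge N$, the empty levels.

These conditioned gases appear in [1]. In the trap, set $x=a\pm y^2$ and multiply wave functions by $\sqrt y$. Then
$$
2H_\pm=-\tfrac12\partial_y^2+2y^6\pm4ay^4+(2a^2-4N)y^2-\frac1{8y^2}.\tag{4}
$$
This is the half-line model in Table 2 of [1], with $\beta=2$, $c_0=\pm2a$, $c_1=1$ and $c_2=-1$. On the ring, set $dy=dx/\sqrt{|P|}$ and $\lambda=\cot\frac{x-\alpha}2$. Then $(d\lambda/dy)^2$ is cubic in $\lambda$, as in the elliptic models of Appendix A of [1].

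Introduce on each side a coordinate $t\in\mathbb R$ through $dx/dt=2P/P'(x_0)$. The cut point lies at $t=-\infty$, and $P$ becomes the function $P_\pm(t)$ of Table 1. Consider
$$
\ddot g=Q_\pm g,\qquad Q_\pm(t;E)=R(P_\pm(t))-\frac{4E}{\sigma^2}P_\pm(t).\tag{5}
$$
Let $g_\pm$ be the solution with $g_\pm\sim e^{Nt}$ as $t\to-\infty$, and define
$$
D_\pm(E)=\lim_{t\to+\infty}\frac{g_\pm(t)}{\gamma_\pm(t)}.\tag{6}
$$
The limit exists by Liouville–Green asymptotics [20]. It vanishes exactly when $g_\pm$ also decays at $+\infty$.

### 1.3 Outline and main results

In Section 2 we prove the exact formula.

**Theorem 1.** *In both models, for every $N\ge1$, every position of the cut and $0\le n<N$,*
$$
\frac{p_n}{1-p_n}=\frac{D_+(E_n)}{D_-(E_n)}=\frac{D_+(0)}{D_-(0)}\prod_{k\ge N}\frac{1-E_n/E_k^+}{1+E_n/E_k^-}.\tag{7}
$$
*The numbers $D_\pm(0)$, the empty levels and all the factors are positive, and $\sum_{k\ge N}1/E_k^\pm<\infty$. Equivalently, on $\mathcal F$,*
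$$
\mathcal H=\log\frac{D_-(0)}{D_+(0)}+\sum_{k\ge N}\Big[\log\Big(1+\frac L{E_k^-}\Big)-\log\Big(1-\frac L{E_k^+}\Big)\Big].\tag{8}
$$

Here $E_k^\pm\mp E_n$ is the energy needed to lift the $n$-th orbital to the empty level $k$ in the conditioned gas. By (8), $\mathcal H$ is an operator monotone function of $L$. In particular the $p_n$ decrease strictly with $n$.

In Section 3 we take $N$ large. In the trap put $a=b\sqrt N$, $e_n=E_n/N^{3/2}$ and
$$
h(e)=\int_0^\infty\Big[\sqrt{(1-2br+2r^2)^2+4er}-\sqrt{(1+2br+2r^2)^2-4er}+4br\Big]\frac{dr}{2r}.\tag{9}
$$
On the ring put $e_n=4E_n/N^2$ and, for $|e-\cos\alpha|\le1$,
$$
h(e)=\int_{\mathbb R}\Big[\sqrt{1+\frac e{\cosh2t-\cos\alpha}}-\sqrt{1-\frac e{\cosh2t+\cos\alpha}}\Big]dt.\tag{10}
$$

**Theorem 2.** *Fix $|b|<\sqrt2$ in the trap, or $0<\alpha<\pi$ on the ring. There is a constant $C$, depending only on $b$ or $\alpha$, such that for all $N\ge2$ and $0\le n<N$,*
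$$
|\epsilon_n-Nh(e_n)|\le C\Big(\frac1{n+1}+\frac1{N-n}\Big).\tag{11}
$$
*Hence $\mathcal H$ differs from $Nh(L/N^{3/2})$, respectively $Nh(4L/N^2)$, by a matrix of bounded Hilbert–Schmidt norm.*

On the ring we can also eliminate $e_n$. Define
$$
\nu(e)=\begin{cases}\dfrac1{2\pi}\displaystyle\int_{J_+}\sqrt{1+e/P}\,dx,&e\ge0,\\[3mm]1-\dfrac1{2\pi}\displaystyle\int_{J_-}\sqrt{1+e/P}\,dx,&e\le0.\end{cases}\tag{12}
$$
This is an increasing bijection from $[\cos\alpha-1,\cos\alpha+1]$ to $[0,1]$.

**Theorem 3.** *On the ring with $\alpha$ fixed, for all $N\ge2$ and $0\le n<N$,*
$$
\Big|\epsilon_n-N\,h\Big(\nu^{-1}\Big(\frac{n+1/2}N\Big)\Big)\Big|\le C_\alpha\Big(\frac1{n+1}+\frac1{N-n}+\frac1{\log N}\Big).\tag{13}
$$

An absolute error in $\epsilon_n$ bounds the errors in both $\log p_n$ and $\log(1-p_n)$. So (13) covers the two exponential regimes and the transition window together, with prefactors, as soon as $n$ and $N-n$ diverge.

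In Section 4 we turn to the edge. Let $\mathsf E_0<\mathsf E_1<\cdots$ be the levels of
$$
L_s=-\partial_x\,x\,\partial_x+x(x+s)\quad\text{on }(0,\infty),\tag{14}
$$
with eigenfunctions bounded at $0$. In the variable $\sqrt x$, this is a planar quartic oscillator at zero angular momentum. Let $\omega_0<\omega_1<\cdots$ be the levels of $-\partial_t^2+\frac14(t^2-s)^2$ on the line. Define $\mathsf D_s(E)=-2g(0)\dot g(0)$, where
$$
\ddot g=\big[\tfrac14(t^2-s)^2+E\big]g,\qquad g\sim t^{-1}e^{-t^3/6+st/2}\quad(t\to+\infty).\tag{15}
$$

**Theorem 4.** *For every real $s$, one has $\mathsf D_s(E)=\mathsf D_s(0)\prod_k(1+E/\omega_k)$, and the eigenvalues of the Airy kernel on $(s,\infty)$ are $1/(1+\mathsf D_s(\mathsf E_n))$. Consequently the number of points of the $\beta=2$ Airy process above $s$ satisfies*
$$
\langle z^{\mathcal N}\rangle=\prod_{n\ge0}\frac{\mathsf D_s(\mathsf E_n)+z}{\mathsf D_s(\mathsf E_n)+1},\tag{16}
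$$
*and*
$$
F_2(s)=\prod_{n\ge0}\frac{\mathsf D_s(\mathsf E_n)}{1+\mathsf D_s(\mathsf E_n)},\qquad F_1(s)=\prod_{n\ge0}\Big(1-\frac{(-1)^n}{\sqrt{1+\mathsf D_s(\mathsf E_n)}}\Big).\tag{17}
$$

Section 4 also gives the sine kernel version, and Section 5 applies the results to the hopping chain. The longer computations are in the appendices.

## 2 Counting statistics at finite $N$

### 2.1 The occupied levels

By Appendix A, $L$ acts on $\mathcal F$ as a symmetric tridiagonal matrix with nonzero off-diagonal entries. Its spectrum is therefore simple, and its eigenfunctions $\phi_n$ can be chosen real. In the trap, $\phi_n$ is a Gaussian times a polynomial of degree exactly $N-1$, because an eigenvector of such a matrix has nonzero last component.

Since $P$ vanishes at the finite endpoints of $J_\pm$, integration by parts shows that the $\phi_n$ are orthogonal on each side separately. Hence they diagonalize $A$, and
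$$
\frac{p_n}{1-p_n}=\frac{m_+}{m_-},\qquad m_\pm=\int_{J_\pm}\phi_n^2.\tag{18}
$$

The $\phi_n$ are $N$ distinct eigenfunctions of $H_\pm$, each with at most $N-1$ zeros. By Sturm's oscillation theorem they are the lowest $N$. Thus $E_n^+=E_n$ and $E_n^-=-E_{N-1-n}$ for $n<N$.

At a zero of $P$, the equation $L\phi=E\phi$ has Frobenius exponents $(0,0)$. A nonzero solution bounded there is therefore analytic and does not vanish at that point.

### 2.2 Removing the occupied levels

Let $B$ be the monic differential operator of order $N$ with kernel $\mathcal F$:
$$
B=(\partial_x+x)^N\ \ \text{(trap)},\qquad B=\prod_{k=-\ell}^{\ell}(\partial_x-ik)\ \ \text{(ring)}.
$$

**Lemma 1.** *If $(L-E)\psi\in\mathcal F$ on $J_\pm$, then $g=|P|^{N/2}B\psi$ solves (5).*

The proof is a direct computation, given in Appendix A.

We apply the lemma at $E=E_n$. Write $\phi=\phi_n$, and define near $x_0$
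$$
\psi=\phi\,\eta,\qquad \eta'=-\frac{M}{P\phi^2},\qquad M(x)=\int_{x_0}^x\phi^2.\tag{19}
$$
The function $\psi$ is analytic at $x_0$, and
$$
(L-E_n)\psi=-\phi^{-1}(P\phi^2\eta')'=\phi .
$$
This linear equation continues $\psi$ to all of $J_+$ and $J_-$. The identity $P(\phi\psi'-\phi'\psi)=-M$ persists, so (19) holds wherever $\phi\ne0$.

Put $g=|P|^{N/2}B\psi$. Since $B\psi$ is continuous at $x_0$, we have $g=(c+o(1))e^{Nt}$ as $t\to-\infty$, with **the same constant $c$ on both sides**. Thus $g=c\,g_\pm$ on $J_\pm$. We now compute $g$ at the other end, where $|M|\to m_\pm$.

*Ring.* The far endpoint is $x_1=-\alpha$ or $x_1=2\pi-\alpha$. There $\eta'$ has a simple pole, with residue of modulus $m_\pm/(\sigma\phi(x_1)^2)$. Hence
$$
|B\psi|\sim\frac{(N-1)!\,m_\pm}{\sigma|\phi(x_1)|}\,|x-x_1|^{-N}.
$$
On both sides $\sigma|x-x_1|\sim|P|\sim2\sigma^2e^{-2t}$, and $|\phi(-\alpha)|=|\phi(2\pi-\alpha)|$. So $|g|\sim C_nm_\pm\gamma_\pm$, with $C_n>0$ independent of the side.

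*Trap.* Write $\phi=ye^{-x^2/2}$ with $y$ monic of degree $N-1$. Then
$$
B\psi=e^{-x^2/2}(y\eta)^{(N)}=e^{-x^2/2}\sum_{j=1}^N\binom Njy^{(N-j)}\eta^{(j)}.
$$
From $\eta'=-Me^{x^2}/(Py^2)$ we get $\eta^{(j)}\sim(2x)^{j-1}\eta'$ as $x\to\pm\infty$. The term $j=N$ dominates, and
$$
|g|\sim2^{N-1}m_\pm\,r^{N/2-1}e^{x^2/2}=2^{N-1}e^{a^2/2}m_\pm\gamma_\pm .
$$

In both models, therefore, $|c|\,|D_\pm(E_n)|=C_nm_\pm$ with a common $C_n>0$. It follows that
$$
D_\pm(E_n)\ne0,\qquad \frac{|D_+(E_n)|}{|D_-(E_n)|}=\frac{m_+}{m_-}.\tag{20}
$$

### 2.3 The product over empty levels

Suppose $E$ is none of the $E_n$. Then no nonzero solution of $L\phi=E\phi$ lies in $\ker B$. So $\phi\mapsto|P|^{N/2}B\phi$ is a bijection onto the solutions of (5).

This map sends the solution that is bounded at a finite endpoint to the solution that decays at the corresponding end of the $t$ axis. In the trap it does the same for the square integrable solution at infinity, which has Gaussian decay together with all its derivatives. Therefore $D_\pm(E)=0$ if and only if $\pm E$ is a level of $H_\pm$. By (20), the occupied levels are not zeros. The zeros of $D_\pm$ are thus exactly $\pm E_k^\pm$, $k\ge N$.

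We next use the Jost–Pais formula [21] in the following form. Let $Q_0\ge0$, let $G$ be the Green function of $-\partial_t^2+Q_0$, and let $f$ be the solution of $\ddot f=Q_0f$ that decays at $-\infty$. Suppose $w>0$ and $\int w(t)G(t,t)\,dt<\infty$. If $\ddot g=(Q_0-zw)g$ and $g/f\to1$ at $-\infty$, then
$$
\lim_{t\to+\infty}g/f=\det\big(1-z\,w^{1/2}Gw^{1/2}\big).\tag{21}
$$
The case of compactly supported $w$ implies this one by truncation. Indeed, the positive operators converge in trace norm, and the Volterra series for $g/f$ is dominated by $\exp(|z|\int wG(t,t)\,dt)$.

Take $Q_0=R(P_\pm)$, $w=4|P_\pm|/\sigma^2$ and $z=\pm E$. At both ends $G(t,t)\sim1/(2\sqrt{Q_0})$, so the integral converges. Since $Q_0\geq 0$, the solution $f$ is positive and increasing, which gives $D_\pm(0)>0$.

The operator in (21) is positive and trace class. Its eigenvalues are simple, because the decaying solution is unique up to a factor. Hence
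$$
D_\pm(E)=D_\pm(0)\prod_{k\ge N}\Big(1\mp\frac E{E_k^\pm}\Big),\qquad E_k^\pm>0,\qquad\sum_{k\ge N}\frac1{E_k^\pm}<\infty .
$$
Finally $\pm E_n<E_N^\pm$ by Section 2.1, so $D_\pm(E_n)>0$. With (18) and (20), this proves Theorem 1. ∎

## 3 The large $N$ limit

### 3.1 Absence of turning points

The advantage of (7) is that Eq. (5) has no turning point at an occupied level.

**Lemma 2.** *For all $N$, $n$, $t$ and every position of the cut, $Q_\pm(t;E_n)>0$.*

*Proof.* Exchanging the two sides amounts to $a\to-a$ or $\alpha\to\pi-\alpha$, together with $E\to-E$ and $n\to N-1-n$. So it suffices to treat $Q_-$. The kinetic term of $H_+$ is positive, hence $E_n>\inf_{J_+}PU$.

On the ring this reads $4E_n>-(N^2-1)(1-\cos\alpha)$, except that equality holds for $N=1$. In either case $Q_->1$.

In the trap, use the identity
$$
\begin{aligned}
&(N-2ar+2r^2)^2+4r\rho\,[(a+\rho)^2-2N]\\
&\qquad=(N-2ar+2r^2-4r\rho)^2+4r\rho\,(a+\rho-2r)^2 .
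\end{aligned}\tag{22}
$$
Choose $\rho\ge0$ to minimize $\rho[(a+\rho)^2-2N]$. Then $Q_-$ strictly exceeds the left side, and the right side is nonnegative. ∎

### 3.2 A two-sided bound at finite $N$

Fix a side and take $E=E_n$. By Lemma 2, both $g=g_\pm$ and $\dot g$ are positive. Set
$$
k=\sqrt{Q_\pm},\qquad \zeta=\frac{\dot g}{kg},\qquad u=\frac{\dot g}g-k+\frac{\dot k}{2k}.
$$
Then $\zeta>0$, and $\zeta\to1$ at both ends. The Riccati equation $\dot\zeta=k(1-\zeta^2)-\dot k\zeta/k$ gives
$$
u+\frac{\dot\zeta}{2\zeta}=\frac{k(\zeta-1)^2}{2\zeta}\ge0,
$$
$$
u+\frac{\dot\zeta}2=-\frac k2(\zeta-1)^2-\frac{\dot k}{2k}(\zeta-1)\le\frac{\dot k^2}{8k^3}.
$$
Integrating both relations over $\mathbb R$ yields
$$
0\le\int u\,dt\le\delta_\pm:=\frac1{32}\int\frac{\dot Q_\pm^2}{Q_\pm^{5/2}}\,dt.\tag{23}
$$

Now subtract the two sides. We have $Q_-/Q_+\to1$ at both ends, and $g_-/g_+\to1$ at $-\infty$. Theorem 1 therefore gives, for every $N$, $n$ and cut,
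$$
-\delta_+\le\epsilon_n-\lim_{T\to\infty}\Big[\int_{-\infty}^T\big(\sqrt{Q_-}-\sqrt{Q_+}\big)dt+\log\frac{\gamma_+(T)}{\gamma_-(T)}\Big]\le\delta_-.\tag{24}
$$

### 3.3 Proofs of Theorems 2 and 3

In the trap, the rescaling $r\to\sqrt N r$ turns the limit in (24) into exactly $Nh(e_n)$. On the ring it becomes $Nh(e_n)$ after the term $P^2/\sigma^2$ is dropped from $Q_\pm$. Appendix B shows that
$$
\delta_-\le\frac C{n+1},\qquad\delta_+\le\frac C{N-n},
$$
and that dropping this term produces errors with the same bounds. This proves (11). The right side of (11) is square summable uniformly in $N$, which completes the proof of Theorem 2. ∎

For Theorem 3 we may assume $N$ large. Appendix C proves the quantization rule
$$
N\nu(e_n)=n+\tfrac12+O\big((1+N|e_n|)^{-1/2}\big).\tag{25}
$$
Differentiating (12) and (10) gives
$$
\nu'(e)\asymp\log(2+1/|e|),\qquad 0<h'(e)\le C\log(2+1/d),
$$
where $d$ is the distance from $e$ to the ends of its interval.

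Put $e_n^*=\nu^{-1}((n+\frac12)/N)$. By (25), $|e_n-e_n^*|\le C/N$. There are two cases.

* If $|e_n|\le N^{-1/2}$, then $\nu'\ge c\log N$ and $h'\le C$ between the two points. Hence $N|h(e_n)-h(e_n^*)|\le C/\log N$.
* If $|e_n|>N^{-1/2}$, then $N|e_n-e_n^*|\le CN^{-1/4}$. Both points are at distance at least $c/N$ from the ends. For $e_n$ this is shown in Appendix B, and for $e_n^*$ it holds because $\nu'$ is bounded there. Hence $N|h(e_n)-h(e_n^*)|\le CN^{-1/4}\log N$.

Together with (11), this proves Theorem 3. ∎

## 4 FCS at the edge and in the bulk

### 4.1 The Airy kernel

The product formula for $\mathsf D_s$ follows from (21) with $w=1$. Indeed, $G(t,t)=O(t^{-2})$, and $\mathsf D_s$ is the Wronskian of the two decaying solutions $g(t)$ and $g(-t)$.

After a shift, the Airy kernel on $(s,\infty)$ is the square of the trace class operator $\mathsf A$ with kernel $\mathrm{Ai}(x+y+s)$ on $(0,\infty)$. Tracy and Widom showed that $\mathsf A$ commutes with $L_s$ [9].

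Let $\phi$ be the $n$-th eigenfunction of $L_s$, with $\phi(0)=1$. It is entire and decays faster than any exponential at $+\infty$. For some real $\mu$,
$$
\int_0^\infty\mathrm{Ai}(x+y+s)\phi(y)\,dy=\mu\,\phi(x).\tag{26}
$$
Both sides are entire, so (26) holds for all real $x$.

Set $\Theta(t)=t^3/6-st/2$ and $F(t)=\int_0^\infty e^{-tx}\phi(x)\,dx$. Integrating $L_s\phi=\mathsf E_n\phi$ against $e^{-tx}$ produces no boundary terms and gives
$$
\ddot F+(t^2-s)\dot F+tF=\mathsf E_nF.
$$
Thus $f=e^{\Theta}F$ solves the differential equation in (15) at $E=\mathsf E_n$, and so does $f(-t)$. As $t\to+\infty$, $f\sim t^{-1}e^{\Theta}$.

For $t>0$, multiply (26) by $e^{tx}$ and integrate over $\mathbb R$. Since $\int e^{tx}\mathrm{Ai}(x)\,dx=e^{t^3/3}$, the left side gives $e^{2\Theta}F(t)$. As $F\not\equiv0$, we have $\mu\ne0$, and (26) shows that $\phi$ is bounded on $\mathbb R$. Splitting the integral on the right at $x=0$ gives
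$$
\mu^{-1}f(t)-f(-t)=e^{-\Theta}\int_{-\infty}^0e^{tx}\phi(x)\,dx\sim t^{-1}e^{-\Theta}.\tag{27}
$$
So the left side of (27) is the solution $g$ of (15).

At $+\infty$, the derivatives of both Laplace integrals are $O(t^{-2})$. Hence the constant Wronskian is
$$
g\dot f-\dot gf=\lim_{t\to\infty}2\dot\Theta/t^2=1.
$$
At the origin, (27) gives $g(0)=(\mu^{-1}-1)f(0)$ and $\dot g(0)=(\mu^{-1}+1)\dot f(0)$. The Wronskian there is $-2f(0)\dot f(0)$, which therefore equals $1$. We conclude that
$$
\mathsf D_s(\mathsf E_n)=-2g(0)\dot g(0)=\mu^{-2}-1.
$$
The eigenfunctions of $L_s$ are complete, so this gives all the eigenvalues $\mu^2$. It proves (16) and the formula for $F_2$.

By (27), $f(-t)\sim f(t)/\mu$ as $t\to+\infty$. For large $t$, $f(-t)$ has the sign of $\phi$ beyond its last zero, which is $(-1)^n$. This is therefore the sign of $\mu$. The Ferrari–Spohn identity $F_1(s)=\det(1-\mathsf A)$ [22] completes the proof of Theorem 4. ∎

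As a rough numerical check, take $s=0$. A Bessel function solves (15) at $E=0$ and gives $\mathsf D_0(0)=2$. The known levels of the pure quartic oscillators give $\mathsf E_0\simeq0.93$ and $\mathsf D_0(\mathsf E_0)\simeq31.7$. The first factor in (17) is then $0.969$, in agreement with $F_2(0)=0.969\ldots$

### 4.2 The sine kernel

Fix $c>0$. Let $\lambda_0>\lambda_1>\cdots$ be the eigenvalues of the kernel $\sin c(x-y)/(\pi(x-y))$ on $(-1,1)$. Let $\chi_n$ be those of the prolate operator $-\partial_x(1-x^2)\partial_x+c^2x^2$. Then
$$
\frac1{\lambda_n}-1=\lim_{\tau\to+\infty}e^{-c\tau}g(\tau),\tag{28}
$$
where $g\sim e^{c\tau}$ at $-\infty$ and
$$
g''=\Big[c^2+\frac{\chi_n-c^2}{1+\tau^2}+\frac1{(1+\tau^2)^2}\Big]g.
$$

To prove this, take $\alpha=2c/N$ in Theorem 1 and let $N\to\infty$ at fixed $n$. The rescaled CUE kernel converges uniformly, so $p_n\to\lambda_n$. Since $2P(\alpha x)/(\alpha^2(1-x^2))\to1$ uniformly, min–max gives $2E_n\to\chi_n-c^2$.

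The function $Q_+-N^2$ stays bounded in $L^1$, so $D_+(E_n)\to1$. With $t=\alpha\tau/2$, the function $\frac{\alpha^2}4(Q_--N^2)$ converges in $L^1(d\tau)$ to the last two terms in the bracket above. The Volterra series for $D_-$ then gives (28).

## 5 Entanglement Hamiltonian of the hopping chain

On the ring, $A_{jk}=\sin\alpha(j-k)/(\pi(j-k))$. This is also the correlation matrix of $N$ consecutive sites of an infinite hopping chain with Fermi momentum $\alpha$. So (8) is the exact entanglement Hamiltonian of that segment, with
$$
L_{j-1,j}=-\tfrac12j(N-j),\qquad L_{jj}=\big[\ell(\ell+1)-(j-\ell)^2\big]\cos\alpha .\tag{29}
$$

**Signs at finite $N$.** For every $N$ and every filling, $\mathcal H_{jk}<0$ whenever $j-k$ is odd.

To see this, let $X$ be a positive definite tridiagonal matrix with negative off-diagonal entries. For large $c$,
$$
\log X=\log c-\sum_{m\ge1}\frac{(1-X/c)^m}{m},
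$$
so every off-diagonal entry of $\log X$ is negative. This applies to $1+L/E_k^-$. It also applies to $1-L/E_k^+$ after conjugation by $\mathrm{diag}((-1)^j)$. At odd distance, every term of (8) is therefore negative.

**The scaling limit.** For fixed $\alpha$ and $m$, and $j/N\to\xi\in(0,1)$,
$$
\frac{\mathcal H_{j,j+m}}N\longrightarrow\int_{-\pi}^{\pi}\frac{dq}{2\pi}\cos(mq)\;h\big(4\xi(1-\xi)(\cos\alpha-\cos q)\big).\tag{30}
$$
By Theorem 2 it suffices to prove this for the entries of $h(4L/N^2)$. For a polynomial in place of $h$, it follows from (29). Uniform approximation of $h$ then gives (30).

At half filling, expanding (10) gives
$$
h(2T)=\sum_{m\ge0}4^m\,\frac{\Gamma(m+\frac12)\,\Gamma(2m+\frac12)}{m!\,(2m+1)!}\,T^{2m+1}.
$$
This is the series that Eisler and Peschel obtained from Slepian's asymptotics [10]. Theorem 2 proves it, and shows that the squared errors in all $N^2$ entries of $\mathcal H$ have a bounded sum.

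## 6 Discussion and conclusion

At $\beta=2$, certain sextic and elliptic models of [1] are the conditioned versions of the harmonic trap and the ring. Their occupied levels give the eigenvectors of the overlap matrix, and their particle–hole energies give its eigenvalues. Removing the occupied levels also removes the turning points. This is why an elementary inequality controls even the exponentially small probabilities.

The exact formulae hold for every position of the cut, as does the bound (24). Theorems 2 and 3 require a fixed macroscopic cut in the bulk, and we have eliminated the $E_n$ only on the ring.

Apart from the formula for $F_1$, our results concern noninteracting fermions. Nikeghbali has shown that the factorization (1) holds on half-lines for $\beta$-ensembles at every $\beta>0$ [23]. The half-line and elliptic models of [1] also exist for general $\beta$. It would be interesting to know whether their excitation energies determine the Bernoulli probabilities in that case too.

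## Appendix A: Intertwining relations

We show that $L$ preserves $\mathcal F$, and that $BL=\tilde LB$ for an operator
$$
\tilde L=-P\partial_x^2-(N+1)P'\partial_x+q.
$$

*Trap.* Put $K=-\partial_x^2+x^2$ and $\mathsf b=\partial_x+x$. Then
$$
L=\tfrac12\{P,K-2N\}=P(K-2N)-\partial_x.
$$
The matrix element between the Hermite functions $j-1$ and $j$ is $\sqrt{2j}\,(j-N)$, which vanishes only at $j=N$. Use $[\mathsf b,x]=1$, $\mathsf bK=(K+2)\mathsf b$ and $K-1=(x-\partial_x)\mathsf b$. These give
$$
\begin{aligned}
\mathsf b^NL&=PK\mathsf b^N+N(K-1)\mathsf b^{N-1}-\partial_x\mathsf b^N\\
&=\big[PK+Nx-(N+1)\partial_x\big]\mathsf b^N .
\end{aligned}
$$
Thus $q=Px^2+Nx$.

*Ring.* For $v_k=e^{ikx}$ with any real $k$,
$$
\begin{aligned}
Lv_k={}&\tfrac12(k-\ell)(k+\ell+1)v_{k+1}+\tfrac12(k+\ell)(k-\ell-1)v_{k-1}\\
&+[\ell(\ell+1)-k^2]\cos\alpha\;v_k .
\end{aligned}
$$
This proves the invariance of $\mathcal F$ and Eq. (29). Write $Bv_k=B(k)v_k$. Then
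$$
(k\mp\ell)B(k\pm1)=(k\pm\ell\pm1)B(k).
$$
So commuting $B$ through $L$ replaces the two off-diagonal coefficients by $\frac12(k\pm\ell\pm1)^2$. This is the action of $\tilde L$ with
$$
q=\tfrac14(N+1)^2\cos x+\tfrac14(N^2-1)\cos\alpha .
$$

*Proof of Lemma 1.* If $(L-E)\psi\in\ker B$, then $\tilde LB\psi=EB\psi$. For $g=|P|^{N/2}B\psi$, this reads
$$
(2P\partial_x)^2g=\big[4P(q-E)+2NPP''+N^2P'^2\big]g.
$$
In the trap the bracket is $(N+2xP)^2-4EP$. On the ring it is $N^2\sin^2\alpha+P^2-4EP$. Dividing by $\sigma^2$ gives (5). ∎

## Appendix B: The error terms

Constants here depend only on $b$ or $\alpha$. By exchanging the sides, it suffices to treat $\delta_-$.

*Distance from the bottom of the well.* In the trap put $x-a=\sqrt N\rho$, and on the ring put $x=\rho$. Up to a factor $N^{3/2}$ or $N^2$, the operator $H_+$ is
$$
-N^{-2}\partial_\rho\,p\,\partial_\rho+W .
$$
In the trap, $p=\rho$ and $W=\rho[(b+\rho)^2-2]$. On the ring, $p=P$ and $W=-\frac14(1-N^{-2})P$. In both cases $W$ has an interior minimum $\rho_*$, with $p(\rho_*)>0$ and $W-W(\rho_*)\ge c(\rho-\rho_*)^2$. In the trap this uses $|b|<\sqrt2$.

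Let $I$ be the interval centred at $\rho_*$ of half-width $\varrho=c_0\sqrt{(n+1)/N}$, with $c_0$ small. Impose Neumann conditions on $I$ and drop the kinetic energy outside it.

Outside $I$, $W-W(\rho_*)\ge c\varrho^2$. Inside, since $N^2\ge c\varrho^{-4}$, the operator minus $W(\rho_*)$ dominates $c(N\varrho)^{-2}$ times the Neumann operator $-\partial_u^2+u^2$ on $[-1,1]$. The $n$-th level of the latter is at least $c(n+1)^2$. By min–max,
$$
c\,\frac{n+1}N\le d:=e_n-e_{\min}\le C,\tag{31}
$$
where $e_{\min}=W(\rho_*)$ in the trap and $e_{\min}=\cos\alpha-1$ on the ring. The upper bound follows from the lower bound for $H_-$.

*Ring.* We have
$$
Q_-=N^2q_-+P_-^2/\sigma^2,\qquad q_-=\frac{\cosh2t-1+d}{\cosh2t-\cos\alpha}.
$$
For $|t|\le1$, $q_-\ge c(t^2+d)$ and $|\dot Q_-|\le CN^2|t|$. For $|t|\ge1$, $q_-\ge c$ and $|\dot Q_-|\le CN^2e^{-2|t|}$. Hence $\delta_-\le C/(Nd)$. Moreover
$$
0\le\int\big(\sqrt{Q_-}-N\sqrt{q_-}\big)dt\le\int\frac{P_-^2\,dt}{2\sigma^2N\sqrt{q_-}}\le\frac C{Nd}.
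$$

*Trap.* Rescale $r\to\sqrt Nr$, shift $t$ so that again $r=e^{2t}$, and put $r_*=(b+\rho_*)/2$. By (22),
$$
Q_-/N^2=Y(r)^2+16r\rho_*(r-r_*)^2+4rd,\qquad Y=1-2br+2r^2-4r\rho_* .
$$
The conditions $W'(\rho_*)=0$ and $W(\rho_*)<0$ give $Y(r_*)=0$ and $r_*>0$.

Write $r_*=e^{2t_*}$. For $|t-t_*|\le1$,
$$
Q_-\ge cN^2[(t-t_*)^2+d],\qquad|\dot Q_-|\le CN^2(|t-t_*|+d).
$$
Elsewhere, $Q_-\ge cN^2(1+r^4)$ and $|\dot Q_-|\le CN^2(r+r^4)$. Again $\delta_-\le C/(Nd)$.

By (31), all these errors are at most $C/(n+1)$.

## Appendix C: Quantization rule on the ring

We prove (25). By exchanging the arcs, we may assume $E=E_n\ge0$. On $J_+$, the function $\phi=\phi_n$ solves
$$
\ddot\phi+\kappa^2\phi=0,\qquad\kappa^2=\big[(N^2-1)P^2+4EP\big]/\sigma^2 .
$$
Define the Prüfer angle by $\tan\theta=\kappa\phi/\dot\phi$, with $0<\theta<\pi$ near $t=-\infty$. Then
$$
\dot\theta=\kappa+\frac{\dot\kappa}{2\kappa}\sin2\theta .\tag{32}
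$$
Since $\phi$ is even or odd in $t$ and has $n$ zeros, $\theta(0)=\pi(n+1)/2$.

Put $\Lambda=E/N=O(N)$ and $K=\sqrt{1+\Lambda}$. For large $N$ there is a unique $T<0$ with $\kappa(T)=K$. On $t\le0$, we have $P\asymp e^{2t}$, the ratio $\kappa^2/P$ is increasing, and $|\dot\kappa|+|\ddot\kappa|\le C\kappa$.

*The interval $[T,0]$.* Here $\kappa\ge cKe^{t-T}$. In the last term of (32), insert
$$
1=\frac1\kappa\Big(\dot\theta-\frac{\dot\kappa}{2\kappa}\sin2\theta\Big)
$$
and integrate the part containing $\dot\theta$ by parts. This gives
$$
\theta(0)-\theta(T)-\int_T^0\kappa\,dt=O\Big(\frac1K+\int_T^0\frac{dt}\kappa\Big)=O(1/K).
$$

*The half-line $t\le T$.* We claim that
$$
\theta(T)=\int_{-\infty}^T\kappa\,dt+\frac\pi4+O(1/K).\tag{33}
$$
Here $\kappa\le CKe^{t-T}$. If $\Lambda$ is bounded, Sturm comparison with $J_0(CKe^{t-T})$ shows that both $\theta(T)$ and the integral are $O(1)$. This proves (33) in that case.

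If $\Lambda$ is large, the bound $P\le\sigma^2K^2/(4E)$ shows that $P$ and $N^2P/E$ are both $O(1/\Lambda)$. Hence
$$
\kappa=Ke^{t-T}\big(1+O(1/\Lambda)\big).
$$
Compare $\phi$ with $J_0(K_\pm e^{t-T})$, where $K_\pm=K(1\pm C/\Lambda)=K+O(1/K)$. All three functions tend to nonzero constants, with vanishing derivative, at $-\infty$. Sturm comparison and the asymptotics of $J_0$ give $\theta(T)=K+\pi/4+O(1/K)$. The integral in (33) is $K+O(1/K)$, so (33) follows.

Adding the two contributions and using parity,
$$
\frac1\pi\int_{\mathbb R}\kappa\,dt=n+\tfrac12+O(1/K).
$$
Since $|dt|=\sigma\,|dx|/(2P)$, the left side is $N\nu(e_n)+O(1/N)$. This proves (25). ∎
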